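\documentclass[11pt,a4paper,twoside]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\norm}[2]{\|#1\|_{#2}}
\DeclareMathOperator{\Div}{div}

\title[A short proof of the reflection principle]{A short proof of the reflection principle for null-controllability of the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
 We consider the heat equation for a uniformly elliptic divergence form operator with bounded measurable coefficients and
 Dirichlet or Neumann boundary conditions on an open set. Egidi and Seelmann showed that if the set, the operator, and the control
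 set are symmetric about a hyperplane, then null-controllability passes to each half of the set with no increase in the control
 cost. We give a short proof of their theorem in its full generality. It uses neither traces nor extensions of Sobolev functions,
 and one cutoff computation covers both boundary conditions.
\end{abstract}

\maketitle

\section{Introduction and main result}\label{sec:intro}

Let $\Omega$ be an open subset of $\RR^d$, $d\geq1$. Fix a real-valued $V\in L^\infty(\Omega)$ and a measurable function $A$ from
$\Omega$ to the real symmetric $d\times d$ matrices which, for some $\theta_1,\theta_2>0$, satisfies
\[
 \theta_1|\xi|^2\leq\langle A(x)\xi,\xi\rangle\leq\theta_2|\xi|^2
 \qquad\forall\,\xi\in\CC^d,\text{ a.e.~}x\in\Omega.
\]
The form $\langle A\nabla f,\nabla g\rangle+\langle Vf,g\rangle$, taken on $H_0^1(\Omega)$ or on $H^1(\Omega)$, defines the
Dirichlet operator $H_\Omega^D$ or the Neumann operator $H_\Omega^N$. Both are self-adjoint and bounded from below in $L^2(\Omega)$.

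Given $\bullet\in\{D,N\}$, $T>0$, and a measurable set $\omega\subset\Omega$, we study the system
\begin{equation}\label{eq:system}
 \partial_tu(t)+H_\Omega^\bullet u(t)=\chi_\omega v(t)\quad\text{ for }\quad 0<t<T,\quad u(0)=u_0.
\end{equation}
One calls it \emph{null-controllable in time $T$} if each $u_0\in L^2(\Omega)$ admits some $v\in L^2((0,T),L^2(\Omega))$ with
\begin{equation}\label{eq:null}
 \ee^{-TH_\Omega^\bullet}u_0+\int_0^T\ee^{-(T-s)H_\Omega^\bullet}\chi_\omega v(s)\dd s=0,
\end{equation}
and its \emph{control cost} is then
\[
 C_T:=\sup_{\norm{u_0}{L^2(\Omega)}=1}\inf\{\norm{v}{L^2((0,T),L^2(\omega))}\colon v\text{ satisfies }\eqref{eq:null}\}.
\]

Egidi and Seelmann~\cite{ES} bounded this cost on half-spaces, orthants, and certain sectors and triangles by comparison with a
system on a doubled domain. To state their comparison theorem, put $U:=\operatorname{diag}(-1,1,\dots,1)$ and $M(x):=Ux$. Assume
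from now on that
\[
 \Omega=\{x\in\tilde\Omega\colon x_1>0\},
\]
where $\tilde\Omega\subset\RR^d$ is open, meets the hyperplane $\{x_1=0\}$, and satisfies $M(\tilde\Omega)=\tilde\Omega$. Neither
boundedness nor boundary regularity is required. Extend $A$ and $V$ to almost all of $\tilde\Omega$ by
\begin{equation}\label{eq:coefficients}
 \tilde A=A,\quad \tilde A\circ M=UAU,\quad \tilde V=\tilde V\circ M=V\qquad\text{on }\Omega,
\end{equation}
and let $H_{\tilde\Omega}^\bullet$ be the operator in $L^2(\tilde\Omega)$ with these coefficients. With
$\tilde\omega:=\omega\cup M(\omega)$, the doubled system is
\begin{equation}\label{eq:doubled}
 \partial_t\tilde u(t)+H_{\tilde\Omega}^\bullet\tilde u(t)=\chi_{\tilde\omega}\tilde v(t)\quad\text{ for }\quad 0<t<T,\quad
 \tilde u(0)=\tilde u_0.
\end{equation}

\begin{thm}[{\cite[Theorem~1.1]{ES}}]\label{thm:main}
 In the above setting, let $\bullet\in\{D,N\}$ and $T>0$. Null-controllability of~\eqref{eq:doubled} in time $T$ implies
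 null-controllability of~\eqref{eq:system} in time $T$, and the respective control costs $\tilde C_T$ and $C_T$ satisfy
 $C_T\leq\tilde C_T$.
\end{thm}

The substance of the theorem is that \emph{folding}, that is, restricting the odd ($\bullet=D$) or even ($\bullet=N$) part of a
function to $\Omega$, intertwines the two operators. In~\cite{ES} this is obtained by comparing their forms. That requires four
statements on Sobolev spaces: for each boundary condition, both folding and extension by reflection must respect the form domains.
These rest on an integration by parts lemma~\cite[Lemma~A.1]{ES}, whose proof involves a covering by cubes, boundary integrals, and
the description of $H_0^1$ on Lipschitz domains by traces. For the Laplacian, Ma\l ecki and
Stempak~\cite[Lemma~2.1 and Proposition~2.2]{MS} prove the same four statements and then compare the forms as well. They avoid
traces by applying the classical cutoff from~\cite[Lemma~9.2]{Bre}, once for even extensions and once more for odd parts. Folding of
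controlled solutions also appears, on the double of a manifold, in the work of Burq and Moyano~\cite{BM}.

The purpose of this note is to show that the extension statements and the comparison of forms can both be dropped. We impose the
Neumann condition on the flux $A\nabla u$, and we fold vector fields as well as functions. Either boundary condition then says that
something is a limit of test functions, namely $u$ in the Dirichlet case and $A\nabla u$ in the Neumann case, and a single
computation shows that folding preserves this. The tools are known: the factorization behind this point of view is standard, see,
e.g.,~\cite[Chapter~6]{STW}, the cutoff is the one from~\cite{Bre,MS}, and the last step, from the operators to the controls,
follows~\cite[Theorem~3.1]{ES}. Our contribution is to prove the intertwining one first-order factor at a time. No result on
reflections is assumed.

Section~\ref{sec:factorization} recalls the factorization, and Section~\ref{sec:proof} contains the proof of
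Theorem~\ref{thm:main}.

\section{A factorization formula}\label{sec:factorization}

Sums and products of operators carry their natural domains, and $S\subset S'$ means that $S'$ extends $S$.

On any open set, let $\nabla$ and $\Div$ be the distributional gradient and divergence with their maximal domains in $L^2$. Let
$\nabla_0$ and $\Div_0$ be the closures of their restrictions to smooth compactly supported functions and vector fields. Thus,
$\Dom(\nabla)=H^1$ and $\Dom(\nabla_0)=H_0^1$. The definition of weak derivatives says that $\nabla_0^*=-\Div$ and
$\Div_0^*=-\nabla$. Every closed densely defined operator $S$ between Hilbert spaces satisfies $S^{**}=S$, see,
e.g.,~\cite[Theorem~VIII.1]{RS}, so that also $\nabla^*=-\Div_0$.

Write $Q=\nabla_0$ if $\bullet=D$ and $Q=\nabla$ if $\bullet=N$. By the definition of the operator associated with a form, we have
$f\in\Dom(H_\Omega^\bullet)$ with $H_\Omega^\bullet f=h$ if and only if $f\in\Dom(Q)$ and
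$\langle AQf,Qg\rangle=\langle h-Vf,g\rangle$ for all $g\in\Dom(Q)$. This means $H_\Omega^\bullet=Q^*AQ+V$, that is,
\begin{equation}\label{eq:factorization}
 H_\Omega^D=-\Div A\nabla_0+V,\qquad H_\Omega^N=-\Div_0A\nabla+V.
\end{equation}
The same formulas hold on $\tilde\Omega$ with $\tilde A$ and $\tilde V$.

\section{Proof of the main theorem}\label{sec:proof}

Let $\lambda=-1$ if $\bullet=D$ and $\lambda=1$ if $\bullet=N$. We fold functions $g\in L^2(\tilde\Omega)$ and vector fields
$F\in L^2(\tilde\Omega)^d$ by
\begin{equation}\label{eq:fold}
 Yg:=\tfrac1{\sqrt2}(g+\lambda\,g\circ M)|_\Omega,\qquad YF:=\tfrac1{\sqrt2}(F+\lambda\,UF\circ M)|_\Omega.
\end{equation}
In both cases $\|Y\|\leq1$, since $|a+b|^2\leq2|a|^2+2|b|^2$. In what follows, operators to the right of $Y$ act on $\tilde\Omega$
and those to the left act on $\Omega$. From~\eqref{eq:coefficients} and the definition of $\tilde\omega$ we read off
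\begin{equation}\label{eq:multiplication}
 Y\tilde A=AY,\qquad Y\tilde V=VY,\qquad Y\chi_{\tilde\omega}=\chi_\omega Y.
\end{equation}
The chain rule on $\tilde\Omega$ gives $\nabla(g\circ M)=U(\nabla g)\circ M$ and $\Div(UF\circ M)=(\Div F)\circ M$. Restricting to
$\Omega$, we get
\begin{equation}\label{eq:chain}
 Y\nabla\subset\nabla Y,\qquad Y\Div\subset\Div Y.
\end{equation}
This takes care of every factor in~\eqref{eq:factorization} except the one carrying the boundary condition.

\begin{lemma}\label{lemma:cutoff}
 Let $P=\nabla$ if $\bullet=D$ and $P=\Div$ if $\bullet=N$. Then $YP_0\subset P_0Y$.
\end{lemma}

\begin{proof}
 Since $Y$ is bounded, $P_0$ is closed, and~\eqref{eq:chain} holds, it suffices to show that $Y\varphi\in\Dom(P_0)$ for every
 smooth $\varphi$ with compact support in $\tilde\Omega$. Here, $\varphi$ is a function if $\bullet=D$ and a vector field if
 $\bullet=N$.

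 Let $\psi$ be the expression for $Y\varphi$ in~\eqref{eq:fold} before restriction to $\Omega$. Extended by zero, it is smooth on
 $\RR^d$ with compact support $K\subset\tilde\Omega$. Denote first components by the index $1$, a function being its own first
 component. The choice of $\lambda$ gives $\psi_1=(\varphi_1-\varphi_1\circ M)/\sqrt2$ in both cases. Hence,
 $|\psi_1(x)|\leq c|x_1|$ for some constant $c$.

 Pick $\eta\in C^\infty(\RR)$ with $\eta=0$ on $(-\infty,1]$ and $\eta=1$ on $[2,\infty)$, and put $\eta_n(x):=\eta(nx_1)$. Then
 $\eta_n\psi$ is smooth and supported in the compact set $K\cap\{x_1\geq1/n\}\subset\Omega$. By the product rule,
 \[
  |P(\eta_n\psi)-\eta_nP\psi|=n\,|\eta'(nx_1)|\,|\psi_1|\leq2c\,\norm{\eta'}{\infty}.
 \]
 Thus, $\eta_n\psi$ and $P(\eta_n\psi)$ are bounded uniformly in $n$, vanish outside $K$, and agree with $\psi$ and $P\psi$ for
 $x_1>2/n$. By dominated convergence, they tend to $\psi$ and $P\psi$ in $L^2$ on $\Omega$. Therefore,
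 $Y\varphi=\psi|_\Omega\in\Dom(P_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
 Abbreviate $H:=H_\Omega^\bullet$ and $\tilde H:=H_{\tilde\Omega}^\bullet$. By~\eqref{eq:multiplication}, \eqref{eq:chain}, and
 Lemma~\ref{lemma:cutoff}, we can move $Y$ through the factors in~\eqref{eq:factorization}:
 \begin{align*}
  Y\Div\tilde A\nabla_0&\subset\Div AY\nabla_0\subset\Div A\nabla_0Y&&\text{if }\bullet=D,\\
  Y\Div_0\tilde A\nabla&\subset\Div_0AY\nabla\subset\Div_0A\nabla Y&&\text{if }\bullet=N.
 \end{align*}
 Together with $Y\tilde V=VY$, this gives $Y\tilde H\subset HY$. For $g\in\Dom(\tilde H)$ and $0<s<t$, it follows that
 \[
  \frac{\mathrm d}{\mathrm ds}\,\ee^{-(t-s)H}Y\ee^{-s\tilde H}g=\ee^{-(t-s)H}(HY-Y\tilde H)\ee^{-s\tilde H}g=0.
 \]
 As $\Dom(\tilde H)$ is dense, we obtain $Y\ee^{-t\tilde H}=\ee^{-tH}Y$ for all $t\geq0$.

 Given $u_0\in L^2(\Omega)$, let $\tilde u_0$ equal $u_0/\sqrt2$ on $\Omega$ and $\lambda\,u_0\circ M/\sqrt2$ on $M(\Omega)$. Then
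 $Y\tilde u_0=u_0$ and $\norm{\tilde u_0}{L^2(\tilde\Omega)}=\norm{u_0}{L^2(\Omega)}$. Let $\tilde v$ be any control
 for~\eqref{eq:doubled} that steers $\tilde u_0$ to zero at time $T$, and put $v(s):=Y\tilde v(s)$. We find
 \begin{align*}
  0&=Y\Bigl(\ee^{-T\tilde H}\tilde u_0+\int_0^T\ee^{-(T-s)\tilde H}\chi_{\tilde\omega}\tilde v(s)\dd s\Bigr)\\
   &=\ee^{-TH}u_0+\int_0^T\ee^{-(T-s)H}\chi_\omega v(s)\dd s,
 \end{align*}
 so that~\eqref{eq:system} is null-controllable in time $T$. Moreover,
 \[
  \norm{v(s)}{L^2(\omega)}=\norm{Y\chi_{\tilde\omega}\tilde v(s)}{L^2(\Omega)}\leq\norm{\tilde v(s)}{L^2(\tilde\omega)}
  \qquad\text{for a.e.~}s\in(0,T).
 \]
 Taking the $L^2$-norm in $s$, the infimum over $\tilde v$, and the supremum over normalized $u_0$ yields $C_T\leq\tilde C_T$.
\end{proof}

\begin{rmk}
 The case $P=\nabla$ of Lemma~\ref{lemma:cutoff} is one of the four statements mentioned in the introduction, and for this case our
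 argument is that of~\cite[Lemma~2.1]{MS}. Reading the same lines with $P=\Div$ is what makes the extension of $H^1$-functions
 across the hyperplane unnecessary. This works because the cutoff depends on $x_1$ alone, so that its derivative meets only the
 normal component of the folded field, and this component is odd.
\end{rmk}

\end{document}
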